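\documentclass[11pt,twoside]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}[proposition]{Example}
\newtheorem{algorithm}[proposition]{Algorithm}
\newtheorem{assumption}[proposition]{Assumption}
\newenvironment{proof}{{\noindent\bf Proof:}}{\hfill$\square$\vspace*{4mm}}
\newenvironment{proofof}[1]{\vspace{2mm}{\noindent\bf\em Proof of #1}\ }{\hfill$\square$\vspace*{4mm}}
\numberwithin{equation}{section}
\newcommand{\be}{{\bf e}}
\newcommand{\la}{\lambda}
\newcommand{\ri}{{\rm i}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\nmin}{n_{\min}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\BE}{\begin{equation}}
\newcommand{\EE}{\end{equation}}

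\begin{document}

\title{\bf Lower Bounds on the Rank of a Positive Doubly Stochastic Matrix With Prescribed Nonzero Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how small the rank of a positive doubly stochastic matrix can be when its nonzero eigenvalues are prescribed. If $s_j$ is their $j$th power sum and $s_1>0$, the Johnson--Loewy--London inequality bounds the {\em order} of a nonnegative realization below by $J_m=(s_1^m/s_m)^{1/(m-1)}$. For the {\em rank} $r$, a known reduction gives $r\ge\sqrt{J_m}$. We prove that $r\ge(1-o(1))J_m$ as $r\to\infty$, provided that the spectral radius is at most $1$, $s_1\ge1/r$, and $m$ grows faster than $\ln^2r\,\ln\ln r$. A construction shows that this bound is asymptotically attained by certain lists of three eigenvalues. We also show that, for every large $n$, some list $(1,\la,\bar\la)$ is the nonzero spectrum of an $n$-by-$n$ positive doubly stochastic matrix, while all its nonnegative realizations, of any order, have rank at least $n^{1-o(1)}$.
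\end{abstract}

\section{Introduction}
An inverse eigenvalue problem asks for a matrix with a required structure and prescribed spectral data. See \cite{CG05} for the general theory and \cite{JM17} for nonnegative matrices. Wang, Zhao, and Bai \cite{WZB20} developed Riemannian Newton-CG methods for the case of positive doubly stochastic matrices (the PDStIEP). They closed by asking for a method that takes only several nonzero eigenvalues and returns a positive doubly stochastic matrix of low rank.

What any such method can achieve is limited by the answer to the following problem.

{\bf Minimum-rank PDStIEP.} {\em Given a list $\sigma=(\la_1,\ldots,\la_k)$ of nonzero complex numbers, determine the least rank $\rmin(\sigma)$ of a positive doubly stochastic matrix, of any order, whose nonzero eigenvalues, with algebraic multiplicities, are $\la_1,\ldots,\la_k$.}

We call a nonnegative matrix with nonzero spectrum $\sigma$ a {\em realization} of $\sigma$. We write $\nmin(\sigma)$ for the least order of a realization and put $s_j:=\sum_i\la_i^j$. The rank of a realization exceeds $k$ exactly when the eigenvalue $0$ has nontrivial Jordan blocks.

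Most earlier work concerns the order. Boyle and Handelman \cite{BH91} characterized the nonzero spectra of primitive matrices, and Kim, Ormes, and Roush \cite{KOR00} treated integer matrices by means of power series. Laffey \cite{L12} gave an explicit upper bound on the order. Laffey and \v Smigoc \cite{LS06} found the least order when all eigenvalues but the Perron root have nonpositive real parts. Constructions for three nonzero eigenvalues appear in \cite{C17}. The basic lower bound is the JLL inequality of Johnson \cite{J81} and Loewy and London \cite{LL78}. A realization $A$ of order $n$ satisfies $s_m\ge\sum_ia_{ii}^m\ge n(s_1/n)^m$, so that, if $s_1>0$,
\BE\label{jll}
\nmin(\sigma)\ge J_m=J_m(\sigma):=\left(\frac{s_1^m}{s_m}\right)^{1/(m-1)},\qquad m\ge2 .
\EE
Less is known about the rank. By Carath\'eodory's theorem, a realization of rank $r$ can be replaced by one of order $O(r^2)$. Johnson, Laffey, and Loewy \cite{JLL96} used this argument for symmetric matrices, and Laffey and \v Smigoc \cite{LS18} used it for general ones. In the form of Lemma \ref{lem:car} below, it turns \eqref{jll} into
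\BE\label{sqrt}
r\ge\sqrt{J_m}.
\EE
We know of no earlier bound on the rank with a larger power of $J_m$. For $m=2$ the power cannot be raised, as follows from a construction of Shigeta and Amano \cite{SA15} (see Example \ref{ex:sa}).

In this paper, we remove the square root from \eqref{sqrt} when $m$ is large. Our results are as follows.
\begin{itemize}
\item For realizations of rank $r\to\infty$ with spectral radius at most $1$ and $s_1\ge1/r$, we have $J_m\le r^{1+o(1)}$ if $m/\ln\ln r\to\infty$, and $J_m\le(1+o(1))r$ if $m/(\ln^2r\,\ln\ln r)\to\infty$. Both follow from an explicit inequality (Theorem \ref{thm:lb}).
\item For $m$ prime, $\rmin(\sigma)$ and $\nmin(\sigma)$ exceed $J_m$ by at most a polynomial in $k$, $m$, the reciprocal of the spectral gap, and $\sup_{j\ne m}1/s_j$, provided that the gap and all power sums are positive (Theorem \ref{thm:ub}). This polynomial does not involve $s_m$. The bound of \cite{L12} grows like the $k$th power of the reciprocal of the smallest power sum, which would be too large here.
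\item For every large $n$, there is a list $(1,\la,\bar\la)$ for which $\rmin$ and $\nmin$ are both $n-o(n)$. There is also a list $(1,\la,\bar\la)$ for which the PDStIEP of order $n$ is solvable and every realization has rank at least $n^{1-o(1)}$ (Theorem \ref{thm:three}). In both cases $\la\to1$ as $n\to\infty$.
\end{itemize}

The lower bound combines Weyl's inequality for eigenvalues and singular values with a decomposition of digraphs by Seymour's ball growing argument \cite{S95}. The construction follows the general plan of \cite{BH91,KOR00}: short cycles supply the first traces, and long return paths correct the rest. The passage to doubly stochastic matrices is a form of state splitting \cite{LM95}.

Our notation is as follows. The vector of all ones is $\be$ and the first unit vector is $\be_1$. Stochastic means row stochastic. A square matrix $A=(a_{ij})$ is identified with the digraph in which the arc $i\to j$ has weight $a_{ij}$, and $A_S$ is its principal submatrix on an index set $S$. For a digraph $G$, $\dist_G(x,y)$ is the least number of arcs on a path from $x$ to $y$, and $G[S]$ is the subdigraph induced by $S$.

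Section \ref{sec:2} proves the lower bound. Section \ref{sec:3} describes the construction, which is analyzed in Section \ref{sec:4}. Section \ref{sec:5} contains the examples, and Section \ref{sec:6} lists what remains open.

\section{A lower bound on the rank}\label{sec:2}
We begin with the main inequality. It does not involve the order of the matrix.

\begin{theorem}\label{thm:lb}
Let $\sigma$ be the nonzero spectrum of a nonnegative matrix of rank $r$ and spectral radius at most $1$, and suppose that $s_1>0$. Let $m\ge2$ be an integer, $0<\delta<1$, and $R\ge\max\{r,\,1/s_1,\,3/\delta,\,16\}$. Then
\BE\label{main}
r\ge(1-\delta)\,R^{-102\,\xi}\,J_m,\qquad\mbox{where}\quad\xi:=\sqrt{\frac{\ln\ln R}{\delta m}}.
\EE
\end{theorem}

Taking $R=r$, with either $\delta=1/2$ or $\delta\to0$ sufficiently slowly, we obtain the following.

\begin{corollary}\label{cor:lb}
Consider a sequence of nonnegative matrices of rank $r\to\infty$, with spectral radius at most $1$ and trace at least $1/r$. If $m/\ln\ln r\to\infty$, then $J_m\le r^{1+o(1)}$. If $m/(\ln^2r\,\ln\ln r)\to\infty$, then $J_m\le(1+o(1))r$.
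\end{corollary}

The idea is to find a principal submatrix that keeps most of the trace and, once its tiny entries are deleted, has spectral radius not much larger than $s_m^{1/m}$. Such a matrix needs about $s_1/s_m^{1/m}$ eigenvalues that are not tiny. The deletion can raise the rank, but we show that it leaves hardly more than $r$ such eigenvalues.

We need two lemmas. The first is the Carath\'eodory argument of \cite{JLL96,LS18}.

\begin{lemma}\label{lem:car}
A nonnegative matrix of rank $r\ge1$ and spectral radius at most $1$ has the same nonzero spectrum as a nonnegative matrix of order at most $r^2$, rank at most $r$, and row sums at most $1$.
\end{lemma}

\begin{proof}
The nilpotent case is trivial. Otherwise write $A=XY$, where the rows $x_i^T$ of $X$ and the columns $y_i$ of $Y$ have length $r$. The $r\times r$ matrix $YX=\sum_iy_ix_i^T$ has the same nonzero spectrum as $A$. By Carath\'eodory's theorem for cones, $YX=\sum_{i\in S}c_iy_ix_i^T$ with $c_i>0$ and $|S|\le r^2$. Hence the nonnegative matrix $(x_i^Ty_jc_j)_{i,j\in S}$ has the same nonzero spectrum, and its rank is at most $r$.

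Put this matrix in Frobenius normal form and delete the off-diagonal blocks. This keeps the spectrum and does not raise the rank. By the Perron--Frobenius theorem, a positive diagonal similarity makes the row sums of each block equal to its spectral radius.
\end{proof}

The second lemma is a version of Seymour's argument \cite{S95}, with an induction on a power of the weight as in \cite{BL05}. Up to constants it also follows from the directed low-diameter decompositions of Haeupler, Hlad\'ik, Wang, and Zhang \cite[Theorem 2.2]{HH25}. We include the short proof. Call a vertex set $S$ {\em $h$-clustered} if $\dist_G(x,y)\le2h$ whenever $x$ and $y$ lie in the same strong component of $G[S]$.

\begin{lemma}\label{lem:ball}
Let the vertices of a finite digraph $G$ have weights $\mu_x\ge1$ with sum $W$. Let $0<\varepsilon<1$, and let $h$ be a positive integer with $e^{\varepsilon h}\ge\log_2W$. Then some $h$-clustered set $S$ has weight $\mu(S)\ge W^{1-\varepsilon}$.
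\end{lemma}

\begin{proof}
We show by induction on $|U|$ that every nonempty vertex set $U$ contains an $h$-clustered set of weight at least $\mu(U)^{1-\varepsilon}$. If $\dist_G(x,y)\le2h$ for all $x,y\in U$, take $U$ itself.

Otherwise choose $x,y\in U$ with $\dist_G(x,y)>2h$. The sets $\{z\in U\mid\dist_G(x,z)\le h\}$ and $\{z\in U\mid\dist_G(z,y)\le h\}$ are disjoint. Reversing all arcs does not change the clustered sets, so we may assume that the first set has weight at most $\mu(U)/2$. For $0\le j\le h$, put
\[
U_j:=\{z\in U\mid\dist_G(x,z)\le j\},\qquad\theta_j:=\mu(U_j)/\mu(U)\in[1/W,1/2].
\]
If $\theta_{j+1}>\theta_j^{1-\varepsilon}$ for all $j<h$, then $1\le\log_2(1/\theta_h)<(1-\varepsilon)^h\log_2W\le1$, which is impossible. Thus $\theta_{j+1}\le\theta_j^{1-\varepsilon}$ for some $j<h$.

Apply the induction hypothesis to $U_j$ and to $U\setminus U_{j+1}$. No arc leads from the first set to the second, so the union of the two resulting sets is $h$-clustered. Its weight, divided by $\mu(U)^{1-\varepsilon}$, is at least
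\[
\theta_j^{1-\varepsilon}+(1-\theta_{j+1})^{1-\varepsilon}\ge\theta_{j+1}+(1-\theta_{j+1})=1 .
\]
This completes the induction.
\end{proof}

\begin{proofof}{Theorem \ref{thm:lb}}
By Lemma \ref{lem:car}, $\sigma$ has a realization $A$ of order $n\le r^2\le R^2$, rank at most $r$, and row sums at most $1$. By \eqref{jll}, $J_m\le r^2\le rR$, which proves \eqref{main} if $102\,\xi\ge1$. So assume that $102\,\xi<1$, and put
\[
\eta:=R^{-5},\qquad\tau:=R^{-7-12/\delta},\qquad h:=\lceil\delta m\xi\rceil .
\]
Since $\ln\ln R>1$, we have $\delta m\xi=(\ln\ln R)/\xi>1$. Therefore
\BE\label{hbd}
2h\le4\delta m\xi<m\qquad\mbox{and}\qquad\tau^{-2h/m}\le R^{(19/\delta)\cdot4\delta\xi}=R^{76\,\xi}.
\EE

{\em Step 1: a submatrix with large trace.} Let $G$ have the vertex set $V:=\{i\mid a_{ii}\ge\eta\}$ and an arc $i\to j$ whenever $a_{ij}\ge\tau$. Every vertex of $G$ has a loop. Give $i\in V$ the weight $a_{ii}/\eta$, and let $W$ be the total weight. Since $s_1\le r\le R$ and $n\eta\le R^{-3}\le s_1R^{-2}$, we have
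\[
W\le R^6\qquad\mbox{and}\qquad\eta W\ge(1-R^{-2})s_1 .
\]
Lemma \ref{lem:ball} applies with $\varepsilon:=4\xi$, because $e^{\varepsilon h}\ge(\ln R)^4\ge6\log_2R$. Let $S$ be the resulting set. Let $B$ be obtained from $A_S$ by replacing the entries smaller than $\tau$ by zero. The digraph of $B$ is $G[S]$, and
\BE\label{trb}
\tr(B)\ge\eta W^{1-\varepsilon}\ge(1-R^{-2})R^{-24\,\xi}s_1 .
\EE

{\em Step 2: the spectral radius of $B$.} Let $b\le1$ be the spectral radius of $B$. It is the spectral radius of $B_K$ for some strong component $K$ of $G[S]$. For $i,j\in K$, $G$ has a path from $j$ to $i$ with at most $2h$ arcs. Padding it with loops gives $(A^{2h})_{ji}\ge\tau^{2h}$. The sum of the entries of a nonnegative matrix is at least its spectral radius, so
\[
s_m\ge\sum_{i,j\in K}(B_K^{m-2h})_{ij}(A^{2h})_{ji}\ge b^{m-2h}\tau^{2h}\ge b^m\tau^{2h}.
\]
By \eqref{hbd},
\BE\label{radb}
b\le R^{76\,\xi}s_m^{1/m}.
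\EE

{\em Step 3: counting eigenvalues.} Let $\ell$ be the number of eigenvalues of $B$ of modulus at least $\eta$. Every singular value of $B$ is at most $\|B\|_F\le\sqrt n\le R$. Since $A_S$ has rank at most $r$, all singular values of $B$ after the $r$th are at most $\|A_S-B\|_2\le n\tau\le R^2\tau$. Weyl's inequality \cite[Theorem 3.3.2]{HJ91} states that the product of the $\ell$ largest eigenvalue moduli is at most the product of the $\ell$ largest singular values. If $\ell>r$, it gives
\[
R^{-5\ell}\le R^r\,R^{-(5+12/\delta)(\ell-r)},\qquad\mbox{that is,}\qquad\frac{12}{\delta}(\ell-r)\le6r .
\]
Hence $\ell\le(1+\delta/2)r$ in all cases, and
\BE\label{trup}
\tr(B)\le\ell b+n\eta\le(1+\delta/2)\,rb+R^{-2}s_1 .
\EE

{\em Step 4: conclusion.} We have $R^{-2}\le R^{-1}R^{-24\,\xi}$ and $R^{-1}+R^{-2}\le\delta/2$. Thus \eqref{trb} and \eqref{trup} yield
\[
rb\ge\frac{1-\delta/2}{1+\delta/2}\,R^{-24\,\xi}s_1\ge(1-\delta)R^{-24\,\xi}s_1 .
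\]
By \eqref{radb}, $r\ge(1-\delta)R^{-100\,\xi}s_1s_m^{-1/m}$. Finally, $s_1s_m^{-1/m}=J_m^{1-1/m}\ge R^{-2\xi}J_m$, because $J_m\le R^2$ and $1/m\le\xi^2\le\xi$.
\end{proofof}

\section{Construction of realizing matrices}\label{sec:3}
To match Theorem \ref{thm:lb}, we need realizations of order close to $J_m$ for lists in which $s_m$ is extremely small. We first reduce this task to sign conditions on power series. We then explain how to pass to doubly stochastic matrices, and state the construction.

\subsection{Reformulation}\label{sec:ref}
A matrix $A$ has nonzero spectrum $\sigma$ if and only if $\det(I-tA)=p(t)$, where
\[
p(t):=\prod_{i=1}^k(1-\la_it).
\]
Let $\sigma$ be closed under conjugation, and let $N\ge k$. Consider a product $q=q_1\cdots q_Q$ of polynomials
\[
q_i(t)=1-\sum_{\gamma\in\cc_i}c_\gamma t^{l_\gamma},\qquad c_\gamma>0,\quad1\le l_\gamma\le N,
\]
where the finite index sets $\cc_1,\ldots,\cc_Q$ are disjoint. Define real numbers $f_{i,j}$ by
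\[
F_i(t):=\frac{p(t)}{q_i(t)\cdots q_Q(t)}=\sum_{j\ge0}f_{i,j}t^j,\qquad i=1,\ldots,Q+1,
\]
so that $F_1=p/q$ and $F_{Q+1}=p$. Take the vertices $1,\ldots,N$ and the vertices $(\gamma,a)$ for all $\gamma$ and $1\le a\le l_\gamma$. Let $A_0$ be the matrix with the following arcs:
\begin{itemize}
\item $j\to j+1$ for $j<N$, and $(\gamma,a)\to(\gamma,a+1)$ for $a<l_\gamma$, all of weight $1$;
\item $N\to(\gamma,1)$, of weight $c_\gamma$, for every $\gamma$;
\item $(\gamma',l_{\gamma'})\to(\gamma,1)$, of weight $c_\gamma$, whenever $\gamma'\in\cc_{i'}$, $\gamma\in\cc_i$, and $i'\le i$.
\end{itemize}
We add return arcs to the vertex $1$ by setting
\BE\label{defA}
A:=A_0+v\be_1^T,\qquad v_j:=-f_{1,j},\qquad v_{(\gamma,a)}:=-f_{i,\,N-l_\gamma+a}\quad(\gamma\in\cc_i).
\EE

\begin{lemma}\label{lem:det}
We have $\det(I-tA_0)=q(t)$ and
\BE\label{ret}
1-t\,\be_1^T(I-tA_0)^{-1}v=p(t)/q(t).
\EE
Consequently, $\det(I-tA)=p(t)$.
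\end{lemma}

\begin{proof}
The matrix $A_0$ is block triangular. It has a nilpotent block on $1,\ldots,N$ and one block for each $\cc_i$. The latter is a nilpotent matrix (disjoint paths) plus a matrix of rank one. By the determinant formula for rank-one updates, it contributes the factor $q_i$.

The entries of $\be_1^T(I-tA_0)^{-1}$ are the generating functions of the walks from the vertex $1$. The entry at $j$ is $t^{j-1}$. A walk to $(\gamma,a)$ with $\gamma\in\cc_i$ first reaches $N$, then traverses complete paths from $\cc_1,\ldots,\cc_i$ in this order, and then takes $a$ more steps. So the entry at $(\gamma,a)$ is
\BE\label{walk}
\frac{c_\gamma t^{N-1+a}}{q_1\cdots q_i}.
\EE
Let $P_i$ be the truncation of $F_i$ after degree $N$, so that $P_{Q+1}=p$. Since $q_iF_i=F_{i+1}$, the polynomial $q_iP_i-P_{i+1}$ consists of the terms of $q_iP_i$ of degree above $N$. That is,
\[
q_iP_i-P_{i+1}=\sum_{\gamma\in\cc_i}\sum_{a=1}^{l_\gamma}c_\gamma v_{(\gamma,a)}t^{N+a}.
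\]
Hence the left-hand side of \eqref{ret} equals
\[
P_1-\sum_{i=1}^Q\frac{q_iP_i-P_{i+1}}{q_1\cdots q_i},
\]
which telescopes to $p/q$. The last claim is again the formula for rank-one updates.
\end{proof}

Thus $A$ realizes $\sigma$ as soon as $v\ge0$.

\subsection{Passing to doubly stochastic matrices}
For a stochastic matrix $P$ of order $n$ and $0<\kappa<1$, put
\BE\label{mix}
P^{(\kappa)}:=(1-\kappa)P+\frac\kappa n\be\be^T=P\Big((1-\kappa)I+\frac\kappa n\be\be^T\Big).
\EE
This matrix is positive and stochastic, and it is doubly stochastic if $P$ is. Its rank is at most that of $P$. Its action on the quotient by the span of $\be$ shows that one eigenvalue $1$ is kept and all other eigenvalues are multiplied by $1-\kappa$.

\begin{lemma}\label{lem:split}
Let $P$ be a stochastic matrix of order $n$ with a positive stationary distribution $\pi$. Let $L$ be a positive integer such that, for every index $\alpha$, either $L\pi_\alpha$ is an integer or $L\pi_\alpha P_{\alpha1}\ge1$. Then some doubly stochastic matrix of order $L$ and rank at most $n$ has the same nonzero spectrum as $P$.
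\end{lemma}

\begin{proof}
Put $D:=\diag(L\pi)$. The row sums and the column sums of $DP$ are both given by $L\pi$. Let $\theta_\alpha$ be the fractional part of $L\pi_\alpha$. Then $DP-\theta\be_1^T$ is nonnegative and has integer row sums, and $\be^T\theta$ is an integer. So $DP$ is a sum of nonnegative matrices, each supported in one row or one column and each with an integer sum of entries. Divide each of them into equal parts whose entries sum to $1$. This gives $L$ parts, each an outer product of two probability vectors.

Hence $DP=XY$, where the $L$ columns of $X$ and the $L$ rows of $Y$ are probability vectors. We have $X\be=DP\be=L\pi$ and $\be^TY=\be^TDP=L\pi^T$. Therefore $YD^{-1}X$ is doubly stochastic. It has rank at most $n$ and the same nonzero spectrum as $D^{-1}XY=P$.
\end{proof}

\subsection{Choice of the factors}
We work under the following assumption, which allows $s_m$ to be arbitrarily small.

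\begin{assumption}\label{ass}
The list $\sigma=(1,\la_2,\ldots,\la_k)$ of nonzero numbers is closed under conjugation, $m$ is a prime, and $H\ge\max\{k,m,16\}$ is an integer such that
\[
|\la_i|<e^{-2/H}\quad(i\ge2),\qquad s_j>1/H\quad(j\ge1,\ j\ne m),\qquad s_m>0 .
\]
\end{assumption}

\begin{algorithm}\label{alg}
{\rm\bf(Realization of a list with one small power sum)}
\begin{description}
\item[Step 0.] Choose an integer $n\ge\max\{J_m,H^{17}\}$ and a number $\Gamma\in[H^3,2H^3]$. Put
\[
\beta:=e^{-1/H},\quad d:=H^2,\quad M:=H^8,\quad N:=2H^{14},\quad u_j:=s_j-1,
\]
and let $K_1:=n$ and $K_j:=H^{17}$ for $2\le j\le M$.
\item[Step 1.] Define $q_*$ and the numbers $w_j$ by
\[
q_*(t):=1-\tfrac12(\beta t)^d-\tfrac12(\beta t)^{d+1},\qquad-\ln q_*(t)=\sum_{j\ge1}w_jt^j/j .
\]
\item[Step 2.] For $j=1,\ldots,M$, put
\BE\label{byz}
b_j:=\min\{1,\Gamma\beta^j\},\qquad y_j:=b_j+u_j-w_j,\qquad z_j:=\sum_{i\mid j,\ i<j,\ i\le M}x_ig_i^{j/i-1},
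\EE
and then $x_j:=y_j-z_j$ and $g_j:=x_j/(jK_j)$.
\item[Step 3.] Let $q_1,\ldots,q_{Q-1}$ consist of $K_j$ copies of $1-g_jt^j$ for each $j\le M$ with $g_j\ne0$, and let $q_Q:=q_*$. Return the matrix $A$ of \eqref{defA}.
\end{description}
\end{algorithm}

The $n$ factors $1-g_1t$ give $n$ equal diagonal entries, as in the case of equality in \eqref{jll}. The factor $q_*$ gives every $F_i$ a dominant pole without affecting the first $m$ traces.

\section{Analysis of the construction}\label{sec:4}
We state the two results on Algorithm \ref{alg} first. One controls the rank of a doubly stochastic realization, and the other controls its order.

\begin{theorem}\label{thm:ub}
Under {\rm Assumption \ref{ass}}, $\nmin(\sigma)\le J_m+H^{34}$. Moreover, in every sufficiently large order, $\sigma$ has a positive doubly stochastic realization of rank at most $J_m+H^{34}$.
\end{theorem}

\begin{theorem}\label{thm:ds}
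Suppose that {\rm Assumption \ref{ass}} holds and that $J_m$ is an integer with $J_m\ge H^{17}$. Then $\sigma$ has a doubly stochastic realization, not necessarily positive, of every order $L\ge J_m\exp(H^{14})$.
\end{theorem}

Combining Theorem \ref{thm:ub} with \eqref{jll} and Theorem \ref{thm:lb}, where $R=2J_m$ and $\delta\to0$ slowly, we solve the minimum-rank PDStIEP asymptotically in the following range.

\begin{corollary}\label{cor:asy}
Along any sequence of triples $(\sigma,m,H)$ satisfying {\rm Assumption \ref{ass}} with $H^{34}=o(J_m)$ and $\ln^2J_m\,\ln\ln J_m=o(m)$, we have $\rmin(\sigma)/J_m\to1$ and $\nmin(\sigma)/J_m\to1$.
\end{corollary}

In the next four lemmas, Assumption \ref{ass} is in force and the notation is that of Algorithm \ref{alg}. The numerical estimates use only $H\ge16$. Note that $|u_j|\le H\beta^{2j}$.

\begin{lemma}\label{lem:roots}
We have $q_*(t)=(1-\beta t)\prod_{i=1}^d(1-\zeta_i\beta t)$ with $|\zeta_i|\le\exp(-H^{-7})$. Moreover, $w_j=0$ for $j<d$, and
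\[
0\le w_j\le(d+1)\beta^j,\qquad|w_j-\beta^j|\le d\beta^j\exp(-jH^{-7}),\qquad j\ge1 .
\]
\end{lemma}

\begin{proof}
The numbers $1,\zeta_1,\ldots,\zeta_d$ are the roots of
\[
2\zeta^{d+1}-\zeta-1=(\zeta-1)(1+2\zeta+2\zeta^2+\cdots+2\zeta^d).
\]
Let $\zeta$ be a root of the second factor. From $2|\zeta|^{d+1}=|1+\zeta|$ we get $|\zeta|\le1$ and
\[
|1-\zeta|^2=2+2|\zeta|^2-|1+\zeta|^2\le4(1-|\zeta|^{2d+2}).
\]
On the other hand, $2d+1=|2\sum_{j=1}^d(1-\zeta^j)|\le d(d+1)|1-\zeta|$, so $|1-\zeta|\ge2/(d+1)$. Thus $|\zeta|^{2d+2}\le1-(d+1)^{-2}$. The bound on $|\zeta|$ follows from $2(d+1)^3\le H^7$.

The remaining claims follow from $w_j=\beta^j(1+\sum_i\zeta_i^j)$ and from the fact that $1-q_*$ has nonnegative coefficients and is divisible by $t^d$.
\end{proof}

For $j>M$, define $z_j$ by the formula in \eqref{byz}, and put $b_j:=w_j+z_j-u_j$.

\begin{lemma}\label{lem:weights}
{\rm(a)} For $j\le M$ we have $0\le x_j\le3H^3\beta^j$, and $x_j\ge\beta^j/(2H)$ if $j\ne m$. If $n=J_m$, then $x_m=0$.

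{\rm(b)} For $j>M$ we have $|b_j-\beta^j|\le H^{-2}\beta^j$. Moreover, $1=b_1\ge b_2\ge\cdots>0$, and $b_{j-1}-b_j\ge\beta^j/(2H)$ whenever $b_{j-1}<1$.
\end{lemma}

\begin{proof}
(a) Let $j\le M$. Then $y_j\le(2H^3+H)\beta^j\le3H^3\beta^j$. If $b_j=1$, then $j\le H\ln(2H^3)<d$, so $w_j=0$ and $y_j=s_j$. This case includes $j=1$ and $j=m$, since $\Gamma\beta^H>1$. If $b_j<1$, then $y_j\ge(H^3-H-d-1)\beta^j\ge\beta^j$. Thus $y_j\ge\beta^j/H$ for $j\ne m$.

Now let $j\ge1$ be arbitrary, and suppose that $0\le x_i\le3H^3\beta^i$ for all $i<j$ with $i\le M$. Then $0\le g_i\le3H^{-14}\beta^i$. Each of the at most $M$ terms of $z_j$ lies in $[0,9H^{-11}\beta^j]$, and so
\BE\label{zbd}
0\le z_j\le9H^{-3}\beta^j .
\EE
For $j\le M$ with $j\ne m$, this gives $\beta^j/(2H)\le x_j\le y_j$. Since $m$ is prime, $z_m$ has only the term $i=1$. Thus $x_m=s_m-s_1^m/n^{m-1}$, which lies in $[0,y_m]$ and vanishes if $n=J_m$. By induction, (a) holds, and \eqref{zbd} holds for all $j$.

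(b) For $j>M$, Lemma \ref{lem:roots} and \eqref{zbd} give
\[
|b_j-\beta^j|\le(H^2e^{-H}+9H^{-3}+He^{-H})\beta^j\le H^{-2}\beta^j .
\]
Since also $b_M\ge\beta^M$ and $1/\beta\ge1+1/H$, we obtain for $j>M$ that
\[
b_{j-1}-b_j\ge\big((1-H^{-2})(1+H^{-1})-1-H^{-2}\big)\beta^j\ge\beta^j/(2H).
\]
For $j\le M$, the claims are immediate from $b_j=\min\{1,\Gamma\beta^j\}$.
\end{proof}

The next two lemmas show that $v\ge0$.

\begin{lemma}\label{lem:head}
We have
\BE\label{pq}
p(t)/q(t)=(1-t)E(t),\qquad E(t):=\exp\Big(\sum_{j\ge1}b_jt^j/j\Big).
\EE
For $1\le j\le N$, we have $v_j\ge0$, with $v_j=0$ if $b_j=1$. If $j\ge2$ and $b_{j-1}<1$, then $v_j\ge\beta^N/(2HN)$.
\end{lemma}

\begin{proof}
The coefficient of $t^j/j$ in $-\ln q$ is $w_j+z_j+x_j$ for $j\le M$ and $w_j+z_j$ for $j>M$. In both cases it equals $b_j+u_j$. The corresponding coefficient in $-\ln p$ is $1+u_j$. This proves \eqref{pq}.

The coefficients $E_j$ of $E$ are nonnegative. They satisfy $E_0=1$ and $jE_j=\sum_{i<j}b_{j-i}E_i$. Using this identity for $j$ and $j-1$, together with $b_1=1$, we find
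\[
jv_j=j(E_{j-1}-E_j)=\sum_{i=0}^{j-2}(b_{j-1-i}-b_{j-i})E_i .
\]
By Lemma \ref{lem:weights}(b), all terms are nonnegative, and all vanish if $b_j=1$. The term $i=0$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:tail}
For every vertex $(\gamma,a)$, we have $v_{(\gamma,a)}\ge\frac12e^{-H^2}\beta^N$.
\end{lemma}

\begin{proof}
Since $H^{14}\le N-l_\gamma+a\le N$, it suffices to prove that $-f_{i,j}\ge\frac12e^{-H^2}\beta^j$ for $i\le Q$ and $j\ge H^{14}$. Write $F_i=p/(\tilde qq_*)$, where $\tilde q:=q_i\cdots q_{Q-1}$, and put $t_1:=e^{1/M}/\beta<2$. By Lemma \ref{lem:weights}(a), we have $g_lt_1^l\le3eH^{-14}\le1/2$ for $l\le M$, and
\[
\sum_{l\le M}K_lg_lt_1^l\le3eH^3\sum_{l\le M}\frac1l\le13H^4 .
\]
Hence $|\tilde q|\ge\exp(-26H^4)$ on the disc $|t|\le t_1$. By Lemma \ref{lem:roots}, the only zero of $q_*$ in this disc is the simple zero $1/\beta$. On the circle $|t|=t_1$, each of the $d+1$ linear factors of $q_*$ has modulus at least $1/M$. On that circle we therefore have
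\[
|F_i|\le3^HM^{d+1}\exp(26H^4)\le\exp(27H^4).
\]
By the residue theorem,
\BE\label{res}
|f_{i,j}-c\beta^j|\le\beta^j\exp(27H^4-j/M),\qquad\mbox{where}\quad c:=\frac{p(1/\beta)}{(d+\frac12)\,\tilde q(1/\beta)} .
\EE
Here $0<\tilde q(1/\beta)\le1$. Since $\sigma$ is closed under conjugation and $|\la_l/\beta|\le\beta$ for $l\ge2$,
\[
-p(1/\beta)=(1/\beta-1)\prod_{l\ge2}(1-\la_l/\beta)\ge(1-\beta)^k\ge(2H)^{-H}.
\]
Thus $-c\ge e^{-H^2}$. For $j\ge H^{14}$, the error in \eqref{res} is at most $\beta^j\exp(27H^4-H^6)\le\frac12e^{-H^2}\beta^j$.
\end{proof}

By Lemmas \ref{lem:det}, \ref{lem:weights}, \ref{lem:head}, and \ref{lem:tail}, Algorithm \ref{alg} returns a realization $A$ of $\sigma$. Its order is at most
\BE\label{order}
N+n+H^{17}M^2+2d+1\le n+2H^{33}.
\EE

We next make $A$ stochastic. The polynomial $q$ has no zero in $|t|\le1$, so $A_0$ has spectral radius less than $1$. Put
\[
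\omega^T:=\be_1^T(I-A_0)^{-1},\qquad\psi:=(I-A_0)^{-1}v,\qquad T:=\omega^T\psi .
\]
Both vectors are positive, because in $A_0$ every vertex can be reached from $1$ and can reach a vertex $(\gamma,a)$. Setting $t=1$ in \eqref{ret} gives $\psi_1=\omega^Tv=1$. Hence $A\psi=\psi$ and $\omega^TA=\omega^T$. It follows that $P:=\diag(\psi)^{-1}A\,\diag(\psi)$ is a stochastic realization of $\sigma$, with a stationary distribution $\pi$ that satisfies
\BE\label{flow}
\pi_\alpha=\omega_\alpha\psi_\alpha/T,\qquad\pi_\alpha P_{\alpha1}=\omega_\alpha v_\alpha/T .
\EE

\begin{proofof}{Theorem \ref{thm:ub}}
The first claim follows from \eqref{order} with $n=\max\{\lceil J_m\rceil,H^{17}\}$.

For the second, let $\sigma'$ be obtained by dividing $\la_2,\ldots,\la_k$ by $(1-\kappa)^2$. As $\kappa\to0$, its power sums converge to those of $\sigma$ uniformly in $j$. Also $\inf_{j\ne m}s_j>1/H$, since $s_j\to1$. So for small $\kappa>0$, the list $\sigma'$ satisfies Assumption \ref{ass} with the same $m$ and $H$, and $J_m(\sigma')\le J_m(\sigma)+1$. By \eqref{order}, $\sigma'$ has a stochastic realization $P$ of order at most $J_m(\sigma)+H^{34}$.

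The matrix $P^{(\kappa)}$ of \eqref{mix} is positive, so Lemma \ref{lem:split} applies to it for all large $L$. If $C$ is the resulting matrix, then $C^{(\kappa)}$ is the required realization of $\sigma$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:ds}}
Run Algorithm \ref{alg} with $n=J_m$, so that $g_m=0$ for every $\Gamma$. We choose $\Gamma$ so that Lemma \ref{lem:split} applies to $P$ itself.

Differentiating \eqref{ret} at $t=1$ and using \eqref{pq}, we get
\[
T=\be_1^T(I-A_0)^{-2}v=-\frac{p'(1)}{q(1)}=\exp\Big(\sum_{j\ge1}b_j/j\Big).
\]
The numbers $g_j$ are continuous in $\Gamma$, and hence so is $T$. By Lemma \ref{lem:weights}(b), the terms with $j>M$ contribute at most $2H\beta^M\le H^{-3}$ to the sum. In particular, $T\le H^9$.

Let $\Gamma$ increase from $H^3$ to $2H^3$. No $b_j$ with $j\le M$ decreases. For $j=\lceil H\ln(2H^3)\rceil\le H^2$, the number $b_j$ increases by $H^3\beta^j\ge\beta/2\ge1/3$. So $\ln T$ increases by at least $1/(3H^2)-H^{-3}\ge H^{-3}$, and $L/T$ decreases by at least $LH^{-12}\ge1$. We may therefore fix $\Gamma$ such that $L/T$ is an integer.

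Consider a vertex $j\le N$ with $j=1$ or $b_{j-1}=1$. By Lemma \ref{lem:head}, $v_1=\cdots=v_{j-1}=0$. Since $\psi_i=v_i+\psi_{i+1}$ for $i<N$, we have $\psi_j=\psi_1=1$. Also $\omega_j=1$, so $L\pi_j=L/T$ is an integer.

For the other vertices $j\le N$, Lemma \ref{lem:head} gives $\omega_jv_j\ge\beta^N/(2HN)$. For a vertex $(\gamma,a)$, formula \eqref{walk} gives $\omega_{(\gamma,a)}\ge c_\gamma$. Since $g_m=0$ and all $K_j\le n$, Lemma \ref{lem:weights}(a) and the definition of $q_*$ give $c_\gamma\ge\beta^N/(2HNn)$. By Lemma \ref{lem:tail} and \eqref{flow}, all these vertices $\alpha$ satisfy
\[
\pi_\alpha P_{\alpha1}\ge\frac{e^{-H^2}\beta^{2N}}{4HNn\,H^9}=\frac{\exp(-H^2-4H^{13})}{8H^{24}\,n}\ge\frac{\exp(-H^{14})}{n}\ge\frac1L .
\]
Lemma \ref{lem:split} now gives the result.
\end{proofof}

\section{Examples}\label{sec:5}
Our main example shows that three prescribed eigenvalues can force a large rank.

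\begin{theorem}\label{thm:three}
For every sufficiently large integer $n$, the following hold.
\begin{itemize}
\item[{\rm(a)}] There is a nonreal $\la$ such that, for $\sigma=(1,\la,\bar\la)$, both $\rmin(\sigma)$ and $\nmin(\sigma)$ lie between $n-n^{309/310}$ and $n$.
\item[{\rm(b)}] There is a nonreal $\la$ such that $(1,\la,\bar\la,0,\ldots,0)$ is the spectrum of an $n$-by-$n$ positive doubly stochastic matrix, while every nonnegative matrix with nonzero spectrum $(1,\la,\bar\la)$ has rank at least $n\exp(-(\ln n)^{0.99})$.
\end{itemize}
\end{theorem}

Both parts use the following family.

\begin{example}\label{ex:three}\rm
By the intermediate value theorem, some $a\in(0,1)$ satisfies
\[
2e^{-ax_*}=\sqrt{1+a^2},\qquad\mbox{where}\quad x_*:=\pi-\arctan a .
\]
Let $\varphi(x):=1+2e^{-ax}\cos x$. Its local minima on $[0,\infty)$ are at $x_*+2\pi j$ for $j\ge0$, with the values $1-e^{-2\pi aj}$. Thus $\varphi\ge0$ there, and $x_*$ is its only zero. Since $\varphi''(x_*)=1+a^2$ and $\varphi(x)\to1$ as $x\to\infty$, there is a constant $c_0\in(0,1)$ such that $\varphi(x)\ge c_0\min\{1,(x-x_*)^2\}$ for all $x\ge0$.

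For a prime $m$ and $0<\theta<1$, put
\[
\la:=\theta\exp\big((-a+\ri)x_*/m\big),\qquad\sigma_{m,\theta}:=(1,\la,\bar\la),
\]
where $\ri=\sqrt{-1}$. The power sums are $s_j=(1-\theta^j)+\theta^j\varphi(jx_*/m)$. Hence
\[
s_m=1-\theta^m,\qquad s_j\ge c_0/m^2\quad(j\ne m).
\]
For all large primes $m$ and all $\theta\in(0,1)$, we therefore have $s_1>1$, and Assumption \ref{ass} holds with $H=m^3$. The number $J_m(\sigma_{m,\theta})$ is continuous in $\theta$. It tends to $1$ as $\theta\to0$ and to infinity as $\theta\to1$, so it takes every value greater than $1$.
\end{example}

\begin{proofof}{Theorem \ref{thm:three}}
For the lower bounds it suffices to consider realizations of rank $r\le n$. We apply Theorem \ref{thm:lb} to them with $R=n$.

(a) By Bertrand's postulate, choose a prime $m$ between $n^{1/103}$ and $2n^{1/103}$. With $H=m^3$ we have $H^{34}=O(n^{102/103})$. Choose $\theta$ such that $\sigma=\sigma_{m,\theta}$ has $J_m=n-H^{34}$. Theorem \ref{thm:ub} gives $\rmin(\sigma)\le n$ and $\nmin(\sigma)\le n$. Theorem \ref{thm:lb} with $\delta=m^{-1/3}$ gives
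\[
r\ge\big(1-O(n^{-1/309}\ln^2n)\big)J_m\ge n-n^{309/310}.
\]
The order of a realization is at least its rank, so the same bound holds for $\nmin(\sigma)$.

(b) Choose a prime $m$ between $(\ln n)^{1/43}$ and $2(\ln n)^{1/43}$. With $H=m^3$ we have $H^{14}=O((\ln n)^{42/43})$. Thus $J:=\lfloor n\exp(-H^{14})\rfloor\ge H^{17}$ for large $n$. Choose $\theta$ with $J_m(\sigma_{m,\theta})=J$. By Theorem \ref{thm:ds}, $\sigma_{m,\theta}$ has a doubly stochastic realization $C$ of order $n$.

The positive doubly stochastic matrix $C^{(\kappa)}$ has the nonzero spectrum $\sigma:=\sigma_{m,(1-\kappa)\theta}$, and $J_m(\sigma)\ge J/2$ for small $\kappa>0$. Theorem \ref{thm:lb} with $\delta=1/2$ gives
\[
r\ge\frac J4\exp\Big(-102\ln n\,\sqrt{2(\ln\ln n)/m}\Big)\ge n\exp\Big(-O\big((\ln n)^{85/86}\sqrt{\ln\ln n}\big)\Big).
\]
Since $85/86<0.99$, the claim follows.
\end{proofof}

Two known families of matrices show that some growth of $m$ is needed in Corollary \ref{cor:lb}.

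\begin{example}\label{ex:sa}\rm
Shigeta and Amano \cite[proof of Theorem 2]{SA15} construct, for infinitely many $n$, an $n\times n$ zero-one matrix $Z$ of rank $n^{1/2+o(1)}$ with $z_{ii}=0$ and $z_{ij}+z_{ji}\ge1$ for $i\ne j$. The matrix $(\be\be^T-Z)/n$ is nonnegative and has spectral radius at most $1$. It has $s_1=1$ and $s_2=1/n$, so $J_2=n=r^{2-o(1)}$. Thus the exponent in \eqref{sqrt} is optimal for $m=2$.
\end{example}

\begin{example}\label{ex:tensor}\rm
Tensor powers of the following kind are used for fooling sets in \cite{DH96} and for digraphs of large girth in \cite{GR11}. Let $m\ge3$ be odd, let $Z$ be the cyclic permutation matrix of order $m+1$, and let $C$ be the $m$th Kronecker power of $(I+Z)/2$. This doubly stochastic matrix has
\[
r=m^m,\qquad s_1=\Big(\frac{m+1}2\Big)^m,\qquad s_m=\Big(\frac{m+1}{2^m}\Big)^m .
\]
Hence $J_m=(m+1)^m>2r$, while $m\sim\ln r/\ln\ln r$. So the conclusion $J_m\le(1+o(1))r$ can fail when $m$ is of order $\ln r/\ln\ln r$.
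\end{example}

\section{Concluding remarks}\label{sec:6}
We have shown that the JLL bound $J_m$ on the order is asymptotically a bound on the rank, provided that the spectral radius is at most $1$, the trace is at least $1/r$, and $m$ grows faster than $\ln^2r\,\ln\ln r$. Certain lists of three eigenvalues attain this bound asymptotically. For the question of \cite{WZB20}, it follows that no method can guarantee rank at most $n^{1-\epsilon}$, for a fixed $\epsilon>0$, on all solvable instances of order $n$ with three nonzero eigenvalues. The constants have not been optimized, and Theorem \ref{thm:three} is an asymptotic statement about lists whose spectral gap tends to zero.

Three questions remain open. We have not determined the best exponent in \eqref{sqrt} for a fixed $m\ge3$. The growth of $m$ needed for $J_m\le(1+o(1))r$ is located only between $\ln r/\ln\ln r$ and $\ln^2r\,\ln\ln r$. Finally, the doubly stochastic matrices in Theorem \ref{thm:three}(a) may have order much larger than $n$, and we do not know whether the bound in part (b) can be raised to $(1-o(1))n$.

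\begin{thebibliography}{99}
\bibitem{BL05} Y. Bartal, N. Linial, M. Mendel, and A. Naor, {\em On metric Ramsey-type phenomena}, Ann. of Math., 162 (2005), pp. 643--709.
\bibitem{BH91} M. Boyle and D. Handelman, {\em The spectra of nonnegative matrices via symbolic dynamics}, Ann. of Math., 133 (1991), pp. 249--316.
\bibitem{CG05} M. T. Chu and G. H. Golub, {\em Inverse Eigenvalue Problems: Theory, Algorithms, and Applications}, Oxford University Press, 2005.
\bibitem{C17} A. Cronin, {\em Constructive methods for spectra with three nonzero elements in the nonnegative inverse eigenvalue problem}, arXiv:1701.04708, 2017.
\bibitem{DH96} M. Dietzfelbinger, J. Hromkovi\v c, and G. Schnitger, {\em A comparison of two lower-bound methods for communication complexity}, Theoret. Comput. Sci., 168 (1996), pp. 39--51.
\bibitem{GR11} M. Gadouleau and S. Riis, {\em Graph-theoretical constructions for graph entropy and network coding based communications}, IEEE Trans. Inform. Theory, 57 (2011), pp. 6703--6717.
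\bibitem{HH25} B. Haeupler, R. Hlad\'ik, S. Wang, and Z. Zhang, {\em Stronger directed low-diameter decompositions with sub-logarithmic diameter and separation}, arXiv:2509.24565, 2025.
\bibitem{HJ91} R. A. Horn and C. R. Johnson, {\em Topics in Matrix Analysis}, Cambridge University Press, 1991.
\bibitem{J81} C. R. Johnson, {\em Row stochastic matrices similar to doubly stochastic matrices}, Linear Multilinear Algebra, 10 (1981), pp. 113--130.
\bibitem{JLL96} C. R. Johnson, T. J. Laffey, and R. Loewy, {\em The real and the symmetric nonnegative inverse eigenvalue problems are different}, Proc. Amer. Math. Soc., 124 (1996), pp. 3647--3651.
\bibitem{JM17} C. R. Johnson, C. Mariju\'an, P. Paparella, and M. Pisonero, {\em The NIEP}, arXiv:1703.10992, 2017.
\bibitem{KOR00} K. H. Kim, N. S. Ormes, and F. W. Roush, {\em The spectra of nonnegative integer matrices via formal power series}, J. Amer. Math. Soc., 13 (2000), pp. 773--806.
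\bibitem{L12} T. J. Laffey, {\em A constructive version of the Boyle--Handelman theorem on the spectra of nonnegative matrices}, Linear Algebra Appl., 436 (2012), pp. 1701--1709.
\bibitem{LS06} T. J. Laffey and H. \v Smigoc, {\em Nonnegative realization of spectra having negative real parts}, Linear Algebra Appl., 416 (2006), pp. 148--159.
\bibitem{LS18} T. J. Laffey and H. \v Smigoc, {\em Diagonal realizability in the nonnegative inverse eigenvalue problem}, arXiv:1805.06707, 2018.
\bibitem{LM95} D. Lind and B. Marcus, {\em An Introduction to Symbolic Dynamics and Coding}, Cambridge University Press, 1995.
\bibitem{LL78} R. Loewy and D. London, {\em A note on an inverse problem for nonnegative matrices}, Linear Multilinear Algebra, 6 (1978), pp. 83--90.
\bibitem{S95} P. D. Seymour, {\em Packing directed circuits fractionally}, Combinatorica, 15 (1995), pp. 281--288.
\bibitem{SA15} M. Shigeta and K. Amano, {\em Ordered biclique partitions and communication complexity problems}, Discrete Appl. Math., 184 (2015), pp. 248--252; arXiv:1311.6192.
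\bibitem{WZB20} Y. Wang, Z. Zhao, and Z.-J. Bai, {\em Riemannian Newton-CG methods for constructing a positive doubly stochastic matrix from spectral data}, arXiv:2006.13439, 2020.
\end{thebibliography}

\end{document}
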